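# Sharp bandwidth conditions for strong consistency of nonparametric Bayes kernel mixtures on compact manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study location mixtures on a compact $d$-dimensional manifold, with an arbitrary full-support prior on the mixing distribution and an independent prior with tail $\exp(-c\kappa^\alpha)$ on the kernel precision $\kappa$. Sieve arguments give strong posterior consistency when $\alpha\ge d/2$. For $d\ge2$, we prove that $\alpha>d/2-2\beta$ suffices at positive $\beta$-Hölder densities, $0<\beta<1$, and that $\alpha\ge d/2-2$ suffices at positive Lipschitz densities. All three conditions are shown to be necessary for a class of kernels that includes the von Mises-Fisher and complex Watson families. In particular, at a smooth, positive, non-uniform density on the sphere $S^d$, a fixed gamma prior on the precision gives strong consistency for every full-support mixing prior if and only if $d\le6$.

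**Keywords** Nonparametric Bayes · Posterior consistency · Bandwidth prior · Fisher information · Hypersphere · Shape space

## 1 Introduction

A Bayesian kernel mixture has two unknowns, a mixing distribution $P$ and a precision $\kappa$, the bandwidth being $\kappa^{-1/2}$. Under mild support conditions the posterior is weakly consistent (Schwartz 1965). Strong, or $L_1$, consistency requires more, because the posterior may favor rapidly oscillating densities (Barron et al. 1999). We ask which priors on $\kappa$ prevent this, whatever prior is placed on $P$.

Bhattacharya and Dunson (2012, Theorem 2 and Corollary 1) gave a sufficient condition on compact metric spaces. For a precision prior with tail $\exp(-c\kappa^\alpha)$, their constants require $\alpha>d+d^2/2$ for von Mises-Fisher kernels on $S^d$, and $\alpha>d/2$ for Gaussian kernels on compact subsets of $\mathbb R^d$. Their Remark 1 leaves the gamma prior, which has $\alpha=1$, undecided.

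Other results for general mixing priors also stop at $d/2$. On the line, Ghosal et al. (1999) and Lijoi et al. (2005) need $\alpha\ge1/2$. Bariletto and Walker (2026) control the bandwidth through the posterior and remove all restrictions on the conditional prior for $P$. Their condition on the precision prior is then $\alpha>1/2$. Heavier tails are allowed when the mixing prior has special structure, such as the stick-breaking form of the Dirichlet process (Shen et al. 2013) or conditional conjugacy (Bariletto and Walker 2026).

In this article we pass below $d/2$ without any such structure. Theorem 1 shows that smoothness of the true density lowers the threshold, by as much as two. Theorem 2 gives matching counterexamples, endpoints included. Together they determine when a gamma prior works for all mixing priors. In contrast with Bhattacharya and Dunson (2012), Theorem 1 uses a Riemannian structure, prior independence, and a positive Hölder density.

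The proof rests on the fact that common kernels nearly solve the heat equation. Integrating over the precision therefore makes the marginal likelihood nearly superharmonic as a function of the data. Its logarithm then cannot change much when two observations are brought together, whereas a posterior on oscillating densities would reward such a coincidence.

Several ingredients are borrowed. The gradient estimate for the logarithm of a supersolution is that of Moser (1961), and superharmonic marginals are familiar from shrinkage estimation (Stein 1981). Our localization to cells resembles that of Lieb and Yngvason (1998). Almost sure bounds come from a form of Herbst's argument (Ledoux 2001). The counterexamples combine the scheme of Barron et al. (1999) with the random sign perturbations used in testing lower bounds (Paninski 2008). All proofs are in the Appendix.

## 2 Consistency theorems on compact manifolds

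### 2.1 The model and the sieve bound

Let $M$ be a compact connected smooth Riemannian manifold without boundary. Denote its dimension by $d$, its geodesic distance by $\rho$, its normalized volume by $\lambda$ and its Laplacian by $\Delta$. We write $\|\cdot\|$ for the $L_1(\lambda)$ norm. Let $K(\cdot;\mu,\kappa)$ be a probability density for each $\mu\in M$ and $\kappa\ge0$. The model is
$$f_\theta(x)=\int K(x;\mu,\kappa)P(d\mu),\qquad \theta=(P,\kappa)\sim\Pi=\Pi_1\otimes\pi,$$
where $\pi$ always has unbounded support. The data $X_1,X_2,\dots$ are independent with density $f_0$ and law $F_0$. Put
$$K_\kappa g=\int K(\cdot;\mu,\kappa)g(\mu)\lambda(d\mu),\qquad H(t)=-\log\pi[t,\infty).$$

We call $\pi$ *safe* at $f_0$ if, for every $\Pi_1$ with full weak support and every $\epsilon>0$,
$$\Pi(\|f_\theta-f_0\|>\epsilon\mid X_1,\dots,X_n)\to0\quad\text{a.s. }F_0^\infty. \tag{1}$$

The first two assumptions on the kernel say that it is an approximate identity of width $\kappa^{-1/2}$.

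**A1** $K$ is positive and smooth on $M\times M\times[0,\infty)$. The functions $K$, $\partial_\kappa K$ and the first two $x$-derivatives of $K$ are bounded by a polynomial in $\kappa$. For continuous $g$, $K_\kappa g\to g$ uniformly as $\kappa\to\infty$.

**A2** There is a constant $C$ such that, for all $\mu$, $\kappa$ and $r>0$,
$$\int\inf_{y:\rho(x,y)\le r}K(y;\mu,\kappa)\,\lambda(dx)\ge1-Cr\sqrt{1+\kappa},\qquad\int|\partial_\kappa K(x;\mu,\kappa)|\,\lambda(dx)\le\frac C{1+\kappa}.$$

For comparison, we record what the standard sieve argument (Ghosal et al. 1999) yields.

**Proposition 1** *Under A1 and A2, if $\liminf_{t\to\infty}H(t)/t^{d/2}>0$, then $\pi$ is safe at every continuous density.*

### 2.2 Strong consistency beyond the sieve bound

We add two assumptions. The first says that $K$ nearly solves the heat equation in the time variable $1/(2\kappa)$.

**A3** The function $R=(\Delta_xK+2\kappa^2\partial_\kappa K)/K$ satisfies $R\le C$ and $\int R^2K\,\lambda(dx)\le C$, uniformly in $\mu$ and $\kappa\ge1$.

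**A4** For some $\alpha,c>0$ and $\kappa_0\ge1$, the restriction of $\pi$ to $[\kappa_0,\infty)$ has a positive $C^1$ density $p$ with $p'(\kappa)/p(\kappa)\le-c\kappa^{\alpha-1}$.

The following is our main result.

**Theorem 1** *Let $d\ge2$ and assume A1–A4. Let $f_0$ be positive and Hölder continuous of order $\beta\in(0,1]$. Then $\pi$ is safe at $f_0$ if either*

*(i) $\alpha>d/2-2\beta$, or*

*(ii) $\beta=1$ and $\alpha=d/2-2$.*

*In case (i), the posterior probability in (1) is almost surely at most $\exp(-n^{\alpha/(\alpha+\beta)})$ for all large $n$.*

*Remark 1* For $d=1$, the same proof gives safety when $2\alpha+3\beta>1$.

Suppose that $M$ is a submanifold of a Euclidean space, with the induced metric. The *extrinsic Gaussian kernel* is
$$K(x;\mu,\kappa)=c(\mu,\kappa)^{-1}\exp(-\kappa|x-\mu|^2/2). \tag{2}$$

**Proposition 2** *The kernel (2) satisfies A1–A3.*

### 2.3 Inconsistency and exact thresholds

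We call the kernel (2) *symmetric* if $c(\mu,\kappa)$ does not depend on $\mu$. This holds whenever a group of ambient isometries acts transitively on $M$. We say that $\pi$ *fails* at $f_0$ if, for some $\Pi_1$ with full weak support and some $\epsilon>0$, the posterior probability in (1) tends to one almost surely along a deterministic subsequence.

**Theorem 2** *Let $K$ be a symmetric kernel of the form (2).*

*(a) If $\liminf H(t)/t^{d/2}=0$, then $\pi$ fails at some positive continuous density.*

*(b) If $0<\beta<1$ and $\liminf H(t)/t^{d/2-2\beta}<\infty$, then $\pi$ fails at some positive $\beta$-Hölder density.*

*(c) If $\liminf H(t)/t^{d/2-2}=0$, then $\pi$ fails at every positive non-uniform Lipschitz density.*

A density proportional to $\kappa^{s-1}\exp(-c\kappa^\alpha)$, with $s,c,\alpha>0$, satisfies A4 and has $H(t)\sim ct^\alpha$. This family contains the gamma and Weibull priors, and the preceding results classify it.

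**Corollary 1** *Let $d\ge2$, let $K$ be as in Theorem 2, and let $\pi$ belong to this family. Then $\pi$ is safe*

*(a) at all continuous densities if and only if $\alpha\ge d/2$;*

*(b) at all positive $\beta$-Hölder densities, $0<\beta<1$, if and only if $\alpha>d/2-2\beta$;*

*(c) at a given positive non-uniform Lipschitz density if and only if $\alpha\ge d/2-2$.*

*Remark 2* Every continuous density is in the Kullback–Leibler (KL) support of $\Pi$, by (3) below. For $\alpha<d/2$, the prior supplied by Theorem 2(a) therefore violates every criterion that guarantees strong consistency on the whole KL support, such as the entropy and summability criteria of Ghosal et al. (1999) and Walker (2004). No such criterion can imply Theorem 1.

## 3 Application to the hypersphere

On $S^d$ we have $|x-\mu|^2/2=1-x^T\mu$, so (2) is the von Mises-Fisher kernel, and it is symmetric. For $d\ge2$, the sufficient condition $\alpha>d+d^2/2$ is replaced by the following necessary and sufficient conditions.

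| True densities | Weibull prior of shape $\alpha$ | Gamma prior |
|---|---|---|
| All continuous | $\alpha\ge d/2$ | $d\le2$ |
| All positive $\beta$-Hölder, $\beta<1$ | $\alpha>d/2-2\beta$ | $d<2+4\beta$ |
| Any positive non-uniform Lipschitz | $\alpha\ge d/2-2$ | $d\le6$ |

For $d\le4$, every Weibull prior is safe at positive Lipschitz densities. For $d\ge7$, every gamma prior fails even at a non-uniform von Mises-Fisher density.

## 4 Planar shape space

The space $\Sigma_2^k$ of shapes of $k\ge3$ planar landmarks has dimension $d=2k-4$. It is embedded in the Hermitian matrices by $[z]\mapsto zz^*$, where $z$ is a unit vector in $\mathbb C^{k-1}$. Since $|zz^*-vv^*|^2/2=1-|z^*v|^2$, the kernel (2) is the complex Watson kernel. It is symmetric by unitary invariance.

Bhattacharya and Dunson (2012) require $\alpha>(2k-3)(k-1)$. The three exact conditions of Corollary 1 are $\alpha\ge k-2$, $\alpha>k-2-2\beta$ and $\alpha\ge k-4$. Thus a gamma prior is safe at a smooth, positive, non-uniform shape density exactly when there are at most five landmarks.

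The corollary also covers the kernels proportional to $\exp\{\kappa\operatorname{tr}(x^T\mu)\}$ on connected Stiefel manifolds, and on Grassmannians represented by projection matrices.

## 5 Summary and future work

For symmetric extrinsic Gaussian kernels and $d\ge2$, we have found the exact tail exponents that ensure strong consistency under all full-support mixing priors. Smoothness of the true density helps up to one derivative and no further. It remains to treat smooth densities with zeros, matrix-valued precisions and non-compact spaces. On the circle, a gap remains between Remark 1 and Theorem 2(b) when $\beta<1/3$.

## 6 Appendix

### 6.1 Conventions and proof of Proposition 1

Constants $c,C>0$ may change from line to line. They do not depend on $n$, and dependence on auxiliary parameters is shown by a subscript.

Triangulate $M$, map each simplex to $[0,1]^d$ by a bi-Lipschitz map, and subdivide dyadically. This gives nested partitions $\mathcal Q_k$ into $N_k=N_02^{kd}$ cells, of diameter at most $C2^{-k}$ and volume of order $2^{-kd}$. Cell boundaries are null sets, and their $r$-neighborhood has volume at most $C2^kr$.

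Let $g=(1-\delta)f_0+\delta$. Choose $\kappa$ in the support of $\pi$ with $\|K_\kappa g-g\|_\infty<\delta/2$. The map $\theta\mapsto f_\theta$ is continuous into $C(M)$ and $\Pi_1$ has full support. Hence
$$\Pi\{f_\theta\ge(1-\delta)f_0\}>0\ \text{ for all }\delta\in(0,1),\qquad\text{and so}\qquad\int f_\theta^{\otimes n}\,d\Pi\ge e^{-o(n)}f_0^{\otimes n} \tag{3}$$
uniformly on $M^n$.

If $\underline f_\theta$ is the cellwise infimum of $f_\theta$ on $\mathcal Q_k$, then A2 gives
$$\int(f_\theta-\underline f_\theta)\,d\lambda\le C2^{-k}\sqrt{1+\kappa}. \tag{4}$$

Finally, let $F_n$ be the empirical measure of $n$ independent draws from a law $F$. Hoeffding's inequality and a union bound give
$$\Pr\Big\{\sum_{Q\in\mathcal Q_k}|F_n(Q)-F(Q)|\ge\delta\Big\}\le2^{N_k}e^{-n\delta^2/2}. \tag{5}$$
This is exponentially small when $N_k\le\delta^2n/2$.

*Proof of Proposition 1* Let $k$ be the largest level with $N_k\le\delta^2n/2$. For small $\eta$ and large $n$, (4) shows that each $f_\theta$ with $\kappa\le(\eta n)^{2/d}$ is within $\delta$ of its cellwise average in $L_1$. The same holds for $f_0$.

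By (5), the test that rejects when $\sum_Q|F_n(Q)-F_0(Q)|\ge\delta$ has exponentially small errors against all such $f_\theta$ with $\|f_\theta-f_0\|>4\delta$. The remaining values of $\kappa$ have exponentially small prior probability. The integral of the likelihood ratio over $\{\|f_\theta-f_0\|>4\delta\}$ is therefore almost surely exponentially small, and (3) gives (1). □

### 6.2 Lemmas for Theorem 1

Put $\tau=1/\log n$ and $h=n^{-1/(2\alpha+2\beta)}$, so that $nh^{2\beta}=h^{-2\alpha}$. Choose a density $w$ with
$$\|w-f_0\|_\infty\le Ch^\beta,\qquad\operatorname{Lip}(w)\le Ch^{\beta-1}.$$
For $\beta=1$ take $w=f_0$. Otherwise normalize $\inf_y\{f_0(y)+Ch^{\beta-1}\rho(\cdot,y)\}$.

Let $W$ be the law with density $w$, and let $W_Q=W(\cdot\mid Q)$. For large $n$, $w$ lies between two positive constants. The Poincaré inequality on a cube thus transfers to $W_Q$ and $W_Q^{\otimes2}$, with constant $C4^{-k}$ for $Q\in\mathcal Q_k$.

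**Lemma 1** *Let $Q\in\mathcal Q_k$ and $k'\ge k$. For $j\ge k$, let $\sigma_j=\sum W_Q(Q')W_{Q'}^{\otimes2}$, summed over the cells $Q'\in\mathcal Q_j$ in $Q$. With $\sigma=\sigma_k$ and $\sigma'=\sigma_{k'}$, every Lipschitz $u$ satisfies*
$$\int(u-\sigma u)^2\,d(\sigma+\sigma')\le\Gamma\int|\nabla u|^2\,d\sigma, \tag{6}$$
*where $\sigma u=\int u\,d\sigma$ and $\Gamma=\Gamma_{k,k'}=C\big(\sum_{j=k}^{k'}2^{-j}2^{(j-k)d/2}\big)^2$.*

*Proof* For $x\in Q'\in\mathcal Q_j$, put $u_j(x)=\int u\,dW_{Q'}^{\otimes2}$. Since $\sigma_j\le C2^{(j-k)d}\sigma$, the Poincaré inequality gives
$$\|u-u_j\|_{L_2(\sigma_j)}\le C2^{-j}2^{(j-k)d/2}\|\nabla u\|_{L_2(\sigma)}.$$
Since $\sigma_{j+1}\le C\sigma_j$, Jensen's inequality gives $\|u_{j+1}-u_j\|_{L_2(W_Q)}\le C\|u-u_j\|_{L_2(\sigma_j)}$. Sum over $j$, noting that $u_k=\sigma u$ and that each $\sigma_j$ has marginals $W_Q$. □

**Lemma 2** *Suppose that probability measures $\sigma,\sigma'$ satisfy (6), with $\sigma$ absolutely continuous. Let $\psi\ge0$ and $v$ be Lipschitz, with $\int\psi^2d\sigma=1$. Let $\ell$ be a $\sigma$-median of $v$, let $t>0$, and put*
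$$E=\Gamma\int\big(|\nabla\psi|^2+t^{-2}\psi^2|\nabla v|^2\big)\,d\sigma.$$
*Then $(\sigma+\sigma')\{|v-\ell|>t\}\le CE$ and $\int|\psi^2-1|\,d\sigma\le C\sqrt E$.*

*Proof* We have $(1-\sigma\psi)^2\le1-(\sigma\psi)^2\le E$. Hence $\int(\psi-1)^2d(\sigma+\sigma')\le6E$, which gives the second claim.

The functions $u_\pm=\psi\min\{(v-\ell)_\pm/t,1\}$ satisfy $\Gamma\int|\nabla u_\pm|^2d\sigma\le2E$. Each vanishes on a set of $\sigma$-measure at least $1/2$. So (6) gives $(\sigma u_\pm)^2\le4E$, and then $\int u_\pm^2\,d(\sigma+\sigma')\le20E$. On $\{|v-\ell|>t\}$ we have $1\le|\psi-1|+u_++u_-$, and the first claim follows. □

We now tilt the posterior toward densities far from $f_0$. Put
$$a_n=h^{-2\alpha}\log^2n\ \text{ in case (i)},\qquad a_n=\log^3n\ \text{ in case (ii)}.$$
In both cases $a_n=o(n)$. Let $b(\theta)=\|f_\theta-f_0\|$. For $0\le a\le a_n$, define functions on $M^n$ by
$$m_a=\int e^{ab(\theta)}f_\theta^{\otimes n}\,\Pi(d\theta),\qquad\nu=Z(a)^{-1}(m_a/m_0)^\tau w^{\otimes n},$$
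where $Z(a)\ge1$ makes $\nu$ a density. In this and the next subsection, $\mathbb P$ and $\mathbb E$ refer to the joint law
$$\nu(x)\,\frac{e^{ab(\theta)}f_\theta^{\otimes n}(x)}{m_a(x)}\,\lambda^n(dx)\,\Pi(d\theta)$$
of $(X,\theta)$. The $X_i$ are exchangeable given $\theta$. We let $a$ vary arbitrarily with $n$, so every limit below is uniform in $a\in[0,a_n]$. Our aim is to prove $\mathbb Eb\to0$. Write $F_\theta$ for the law with density $f_\theta$.

**Lemma 3** *(a) If the measurable functions $\chi_n$ are uniformly bounded, then*
$$\mathbb E\chi_n(\theta,X_1)-\mathbb E\int\chi_n(\theta,\cdot)\,dF_\theta\to0.$$
*(b) If $N_k\le\delta^2n/2$, then $\limsup\mathbb E\sum_{Q\in\mathcal Q_k}|F_\theta(Q)-W(Q)|\le2\delta$.*

*Proof* We have $\nu\le e^{2a}w^{\otimes n}$, $m_a\ge m_0$, and $w/f_0\to1$ uniformly. By (3), $\mathbb P\le e^{o(n)}\mathbb P_*$, where $\mathbb P_*=F_\theta^n(dx)\Pi(d\theta)$. Thus the KL divergence of $\mathbb P$ from $\mathbb P_*$ is $o(n)$. By the chain rule and superadditivity relative to a product measure, the expected KL divergence of $\mathbb P(X_1\in\cdot\mid\theta)$ from $F_\theta$ is $o(1)$. Pinsker's inequality gives (a).

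For (b), apply (5) under $\mathbb P_*$ and under $W^n$. The factors $e^{o(n)}$ preserve exponential smallness. □

Let $U=\nabla\log m_a$, $V=\nabla\log m_0$ and $S=\nabla\log w^{\otimes n}$, with gradients taken on $M^n$. Put
$$I=n^{-1}\mathbb E(|U|^2+|V|^2),\qquad J=1+\mathbb E\kappa^{1+\alpha}.$$

**Lemma 4** *We have $nI+J\le C(h^{-2\alpha-2}+a^{1+1/\alpha})$. In case (ii), we also have*
$$cJ\le-\mathbb E\,S\cdot(U-S)+o(n). \tag{7}$$

*Proof* Choose a smooth $\zeta(\kappa)\ge0$ that vanishes on $[0,\kappa_0]$ and equals $2\kappa^2$ on $[2\kappa_0,\infty)$. Put $r_\theta=(\Delta f_\theta+\zeta\partial_\kappa f_\theta)/f_\theta$. Then
$$r_\theta\le C,\qquad\int r_\theta^2\,dF_\theta\le C,\qquad\int r_\theta\,dF_\theta=0.$$
The bounds follow from A1 when $\kappa\le2\kappa_0$, and from A3 and Jensen's inequality otherwise. Applying Lemma 3(a) to $\max(r_\theta,-B)$ and letting $B\to\infty$ gives $\limsup\mathbb Er_\theta(X_1)\le0$.

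On $M^n$,
$$\Delta f_\theta^{\otimes n}=f_\theta^{\otimes n}\sum_ir_\theta(x_i)-\zeta\,\partial_\kappa f_\theta^{\otimes n}.$$
Multiply by $e^{ab}$, integrate against $\Pi$, and integrate the last term by parts in $\kappa$ with $P$ fixed. A1 and A4 justify differentiation under the integral and make the boundary terms vanish. By A2, $b$ is Lipschitz in $\kappa$ with $|\partial_\kappa b|\le C/(1+\kappa)$. Hence A4 and Young's inequality give
$$\frac{\partial_\kappa(\zeta e^{ab}p)}{e^{ab}p}\le C(1+a)(1+\kappa)-2c\kappa^{1+\alpha}\le C(1+a)^{1+1/\alpha}-c\kappa^{1+\alpha}.$$
The range $\kappa\le\kappa_0$ contributes zero to this term, and zero obeys the same bound for large $C$. Therefore
$$\frac{\Delta m_a}{m_a}(X)\le\mathbb E\Big[\sum_ir_\theta(X_i)-c\kappa^{1+\alpha}\,\Big|\,X\Big]+C(1+a)^{1+1/\alpha}.$$
The same calculation with $a=0$ gives $\Delta m_0/m_0\le Cn$.

Multiply both inequalities by $\nu$ and integrate by parts on $M^n$. As $\nabla\log\nu=S+\tau(U-V)$, we obtain
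$$\mathbb E\,U\cdot\{U-S-\tau(U-V)\}+c\,\mathbb E\kappa^{1+\alpha}\le n\,\mathbb Er_\theta(X_1)+C(1+a)^{1+1/\alpha}, \tag{8}$$
$$\mathbb E\,V\cdot\{V-S-\tau(U-V)\}\le Cn.$$
The two quadratic expressions sum to $(1-\tau)|U|^2+(1+\tau)|V|^2-(U+V)\cdot S$. Both $|S|^2$ and $n$ are at most $Ch^{-2\alpha-2}$, so the first claim follows.

In case (ii), $h^{-2\alpha-2}=n$, so $I\le C$ and the term containing $\tau$ in (8) is $o(n)$. Since $U\cdot(U-S)\ge S\cdot(U-S)$, (7) follows. □

The next lemma converts the gradient bound into a bound on the oscillation of $f_\theta$.

**Lemma 5** *Let $k\le k'$, both possibly depending on $n$. On $Q\in\mathcal Q_k$, put $\bar f_\theta=wF_\theta(Q)/W(Q)$ and $T_\theta=(f_\theta/\bar f_\theta)^{1/2}$. For fixed $t,B>0$,*
$$\mathbb E\int\min(T_\theta,B)\,dF_\theta\le e^{2t}+CB\Big\{\frac{N_k}n+2^{-k'}\mathbb E\sqrt{1+\kappa}+(\tau+t^{-1})\sqrt{\Gamma_{k,k'}I}\Big\}+o(1).$$

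*Proof* Condition on the cells of $\mathcal Q_k$ that contain the observations. Pair the indices within each cell in increasing order, leaving at most $N_k$ indices unpaired. Consider a pair $(i,j)$ in a cell $Q$, and condition also on all the other observations.

With $\sigma,\sigma'$ as in Lemma 1, the conditional law of $(x,y)=(X_i,X_j)$ is $\psi^2\sigma$, where $\psi\propto(m_a/m_0)^{\tau/2}$. As a function of $(x,y)$,
$$m_a=e^{v(x,y)}=\int f_\theta(x)f_\theta(y)\,\Lambda(d\theta)$$
for a finite measure $\Lambda$. Given $(x,y)$ as well, $\theta$ has law $e^{-v}f_\theta(x)f_\theta(y)\Lambda(d\theta)$.

Take $\ell$ and $E$ from Lemma 2. Let $\underline f_\theta$ be the cellwise infimum at level $k'$, and define
$$D=\Big\{x\in Q:\int\underline f_\theta(x)^2\,d\Lambda\le e^{\ell+t}\Big\},\qquad G=D^2\cap\{v\ge\ell-t\}.$$
If $x\notin D$, then $v(x,y)>\ell+t$ for every $y$ in the same level-$k'$ cell. So $W_Q(D^c)\le\sigma'\{v>\ell+t\}\le CE$, and hence $\sigma(G^c)\le CE$.

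Introduce the weight
$$\Xi=1_G\min(1,\psi^{-2})\frac{\underline f_\theta(x)\underline f_\theta(y)}{f_\theta(x)f_\theta(y)}\in[0,1],$$
and write $\mathbb E'$ for the conditional expectation. Since $\int T_\theta^2\,dW_Q=1$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}\mathbb E'[\Xi\,T_\theta(x)]&\le e^{t-\ell}\int\Big(\int_DT_\theta\underline f_\theta\,dW_Q\Big)\Big(\int_D\underline f_\theta\,dW_Q\Big)d\Lambda\\&\le e^{t-\ell}\int_D\int\underline f_\theta^2\,d\Lambda\,dW_Q\le e^{2t}.\end{aligned}$$
Also $1-\int_G\min(\psi^2,1)\,d\sigma\le\min(1,CE+C\sqrt E)\le C\sqrt E$. Therefore
$$\mathbb E'(1-\Xi)\le C\sqrt E+\mathbb E'\Big[2-\frac{\underline f_\theta}{f_\theta}(X_i)-\frac{\underline f_\theta}{f_\theta}(X_j)\Big].$$

Now use $\min(T_\theta,B)\le\Xi T_\theta+B(1-\Xi)$ for each member of each pair, and the bound $B$ for unpaired indices. Distinct pairs involve disjoint coordinates of $U$ and $V$, so
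$$\mathbb E\sum_{\text{pairs}}E\le(\tau^2+t^{-2})\,\Gamma_{k,k'}\,nI.$$
Average over the indices, and apply Jensen's inequality and exchangeability. Lemma 3(a), applied to $\min(T_\theta,B)$ and to $1-\underline f_\theta/f_\theta$, together with (4), completes the proof. □

### 6.3 Proof of Theorem 1

*Step 1: reduction to one estimate.* Fix $\delta\in(0,1)$ and put $s=J^{1/(2+2\alpha)}$. Let $k$ be the largest level with $N_k\le\delta^2n/2$, and let $k'\ge k$ be the smallest level with $2^{-k'}s\le\delta$. The first two terms in braces in Lemma 5 are then at most $C\delta$. Summing the series for $\Gamma=\Gamma_{k,k'}$ gives
$$\Gamma\le C_\delta(n^{-2/d}+s^{d-2}/n)\qquad(d\ge3). \tag{9}$$
For $d=2$ this holds with an extra factor $\log^2n$, because $J$ is polynomially bounded. For $d=1$ we have $\Gamma\le C_\delta n^{-2}$.

Suppose that
$$\Gamma I\to0\quad\text{for every fixed }\delta. \tag{10}$$
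Lemma 5 with $t=\delta$ and $B=2$ gives $\limsup\mathbb E\int\min(T_\theta,2)\,dF_\theta\le1+C\delta$. For $z\ge0$,
$$z\min(\sqrt z,2)\ge1+\tfrac32(z-1)+c\min(|z-1|,|z-1|^2).$$
Substitute $z=f_\theta/\bar f_\theta$ and integrate against $\bar f_\theta$. This yields $\limsup\mathbb E\|f_\theta-\bar f_\theta\|\le C\sqrt\delta$. By Lemma 3(b), $\limsup\mathbb E\|\bar f_\theta-w\|\le2\delta$. Hence $\mathbb Eb\to0$, uniformly in $a\le a_n$.

Since $\partial_a\log Z(a)=\tau\,\mathbb Eb$ and $Z(0)=1$, it follows that $\log Z(a_n)=o(\tau a_n)$. Moreover $m_{a_n}/m_0\ge e^{a_n\epsilon}\Pi(b>\epsilon\mid x)$. By Markov's inequality, the event $\Omega_n=\{x:\Pi(b>\epsilon\mid x)>e^{-a_n\epsilon/2}\}$ satisfies
$$W^n(\Omega_n)\le e^{-\tau a_n\epsilon/3}$$
for large $n$. In case (ii), $W=F_0$ and $\tau a_n=\log^2n$. In case (i), $\tau a_n=h^{-2\alpha}\log n$ and
$$F_0^n(\Omega_n)^2\le W^n(\Omega_n)\Big(\int f_0^2/w\,d\lambda\Big)^n\le W^n(\Omega_n)\exp(Ch^{-2\alpha}).$$
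In both cases $\sum_nF_0^n(\Omega_n)<\infty$, and the Borel–Cantelli lemma gives all the conclusions of the theorem. It remains to prove (10).

*Step 2: case (i).* Up to powers of $\log n$, Lemma 4 gives $I\le h^{2\beta-2}$ and $s\le h^{-1}$. By (9), again up to such factors,
$$\Gamma I\le C_\delta\big\{h^{(2/d)(2\alpha+(d+2)\beta-d)}+h^{2\alpha+4\beta-d}\big\}.$$
Both exponents are positive when $d\ge2$. For $d=1$ only the first term occurs, which proves Remark 1.

*Step 3: case (ii), uniform integrability.* Here $I\le C$ and $s^{d-2}=J\le Cn$. Thus $\Gamma I\le C_\delta$, and (10) will follow once we show $J=o(n)$.

Choose $t$, and then $B$, large in Lemma 5. This gives $\limsup\mathbb EF_\theta(T_\theta>B)\le C\delta$. The cells with $F_\theta(Q)>2F_0(Q)$ have total $F_\theta$-mass at most $2\sum_Q|F_\theta(Q)-F_0(Q)|$. Outside these cells and the set $\{T_\theta>B\}$, we have $f_\theta\le2B^2f_0$. By Lemma 3(b), and since $\delta$ is arbitrary,
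$$\mathbb EF_\theta(f_\theta>B_nf_0)\to0\quad\text{whenever }B_n\to\infty. \tag{11}$$

*Step 4: case (ii), the predictive density.* Condition on $Y=(X_2,\dots,X_n)$ and write
$$m_a(x,Y)=\int f_\theta(x)\,\Lambda(d\theta)=e^{v(x)}f_0(x).$$
The conditional law of $X_1$ is $\psi^2F_0$, with $\psi\propto(m_a/m_0)^{\tau/2}$. Exchangeability, the bound $I\le C$ and the Poincaré inequality on $M$ give
$$\mathbb E\int\{|\nabla\psi|^2+(\psi-1)^2\}\,dF_0\le C\tau^2,\qquad\mathbb E\int\psi^2|\nabla v|^2\,dF_0\le C. \tag{12}$$
In particular, the law of $(X_1,Y)$ is within $C\tau$ in total variation of $F_0\otimes\operatorname{law}(Y)$. Convergence in probability therefore means the same under both. We claim that
$$v-\ell\to0\ \text{ in probability, for some }\ell=\ell(Y). \tag{13}$$

Choose $j$ with $2^{-j}$ of order $\tau^2$, so that $N_j=o(n)$. Let $v^*$ be the cellwise $F_0$-median of $v$ on $\mathcal Q_j$, and put $D=\{|v-v^*|>\tau\}$. Apply Lemma 2 on each cell, with $\sigma=\sigma'=F_0(\cdot\mid Q)$, Poincaré constant $C4^{-j}$, $t=\tau$, and $\psi$ renormalized. By (12),
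$$\mathbb E\sum_{Q\in\mathcal Q_j}\mathbb P(X_1\in Q\mid Y)F_0(D\mid Q)\le C\tau^2.$$
Hence $\mathbb EF_0(D)\le C\tau$.

Put $B_n=\tau^{-1/2}$ and $\tilde f_\theta=\min(f_\theta,B_nf_0)$. By (11) and Lemma 3(b), there are $\eta_n\to0$ such that
$$\Theta_n=\Big\{\theta:\sum_{Q\in\mathcal Q_j}\Big|\int_Q\tilde f_\theta\,d\lambda-F_0(Q)\Big|\le\eta_n\Big\}$$
has $\mathbb P$-probability tending to one. The event $\Lambda(\Theta_n)=0$ thus has vanishing probability, and we set $\ell=0$ on it. Otherwise put
$$\ell=\log\Lambda(\Theta_n),\qquad g=\frac{e^{-\ell}}{f_0}\int_{\Theta_n}\tilde f_\theta\,d\Lambda.$$
Then $g\le\min(B_n,e^{v-\ell})$ and $\int g\,dF_0\le1$. By (11) and Lemma 3(a),
$$(ge^{\ell-v})(X_1)=\mathbb E\big[1_{\Theta_n}(\tilde f_\theta/f_\theta)(X_1)\mid X\big]\to1\quad\text{in probability}. \tag{14}$$
The cell averages $g_Q=\int g\,dF_0(\cdot\mid Q)$ satisfy
$$\sum_QF_0(Q)|g_Q-1|\le\eta_n,\qquad g_Q\le e^{v^*-\ell+\tau}+B_nF_0(D\mid Q)\ \text{ on }Q.$$
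As $B_n\mathbb EF_0(D)\to0$, we get $(\ell-v^*)_+\to0$, and hence $(\ell-v)_+\to0$, in probability. By (14), $(1-g)_+\to0$ in probability. Since $\int|g-1|\,dF_0\le2\int(1-g)_+\,dF_0$, we conclude that $g\to1$ in probability. Now (14) gives (13).

*Step 5: case (ii), conclusion.* By (7) and exchangeability, it suffices to show that
$$\mathbb E\int\psi^2\nabla v\cdot\nabla f_0\,d\lambda\to0.$$
Let $u$ be $v-\ell$ truncated to $[-1,1]$. By (12), (13) and the Cauchy–Schwarz inequality, we may replace $\nabla v$ by $\nabla u$. We may then replace $\psi^2\nabla u$ by $\nabla(\psi u)$, because the difference $(\psi-1)\psi\nabla u-u\nabla\psi$ has expected $L_1$ norm $O(\tau)$.

Finally, $\mathbb E\int(\psi u)^2d\lambda\to0$, while $\mathbb E\int|\nabla(\psi u)|^2d\lambda\le C$. Integration by parts gives $\mathbb E\int\nabla(\psi u)\cdot\phi\,d\lambda\to0$ for every smooth vector field $\phi$. By density this holds for all $\phi\in L_2$, including $\nabla f_0$. Thus $J=o(n)$. □

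### 6.4 Proof of Proposition 2

Chord and geodesic distances are equivalent on $M$. By Laplace's method, $\kappa^{d/2}c(\mu,\kappa)$ converges uniformly to a positive constant, and
$$\int|x-\mu|^jK(x;\mu,\kappa)\,\lambda(dx)\le C_j(1+\kappa)^{-j/2}. \tag{15}$$
The same bound holds for the integral in $\mu$, and $K_\kappa1\to1$ uniformly. This gives A1.

If $\rho(x,y)\le r\le(1+\kappa)^{-1/2}$, then
$$K(y;\mu,\kappa)\ge K(x;\mu,\kappa)(1-\kappa r|x-\mu|-\kappa r^2/2).$$
By (15), this gives the first part of A2, which is trivial for larger $r$. The second part follows because $-\partial_\kappa\log K$ equals $|x-\mu|^2/2$ minus its mean under $K$.

For A3, split $x-\mu=v_T+v_N$ into its tangent and normal parts at $x$. The mean curvature vector $\Delta x$ is normal and bounded, and
$$\Delta K/K=\kappa^2|v_T|^2-\kappa d-\kappa\langle\Delta x,v_N\rangle.$$
Thus $R$ differs from $R_0=-|\kappa v_N|^2-\langle\Delta x,\kappa v_N\rangle$ by a term free of $x$. Since $\int RK\,d\lambda=0$, we have $R=R_0-\int R_0K\,d\lambda$. Now $R_0\le|\Delta x|^2/4$. Also $|v_N|\le C|x-\mu|^2$, so $\int R_0^2K\,d\lambda\le C$ by (15). □

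### 6.5 Proof of Theorem 2

In this subsection $K_\kappa$ is self-adjoint and $K_\kappa1=1$. Unmarked integrals are with respect to $\lambda$, and $\mathbb E_0$ denotes expectation under $F_0^n$. We first establish a criterion for failure.

**Lemma 6** *Let $f_0$ be positive, continuous and non-uniform, and let $g_j=(1-\eta_j)f_0+\eta_j$ with $0\le\eta_j\to0$. Suppose that $t_j'>t_j\to\infty$, $0<\gamma_j\to0$ and $H(t_j')=O(\gamma_j^2t_j^{d/2})$. Suppose also that there are functions $q_j$, lying between two fixed positive constants, such that*
$$\Big(\int f_0\frac{K_\kappa g_j}{q_j}\Big)\Big(\int f_0\frac{q_j}{K_{\kappa'}g_j}\Big)\le e^{-\gamma_j}\qquad(\kappa\le t_j,\ \kappa'\ge t_j'). \tag{16}$$
*Then $\pi$ fails at $f_0$.*

*Proof* *Step 1: a finitely supported prior.* We drop the index $j$ and take limits as $j\to\infty$. Rescale $q$ so that the supremum of the second factor in (16) is one. The first factor is then at most $e^{-\gamma}$.

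Put $n=\lceil4H(t')/\gamma\rceil$, so that $n\gamma\to\infty$. For a constant $B$ chosen below, let $k$ be the largest level with $2^kB\le\sqrt t$, and put $N=N_k$. Then $n/N\le C_B\gamma\to0$.

Let the function $\xi$ take independent uniform signs on the cells of $\mathcal Q_k$. For $0<\epsilon\le1/2$, define
$$\bar\xi=\int\xi g,\qquad p_\xi=g\,\frac{1+\epsilon\xi}{1+\epsilon\bar\xi}.$$
Let $\Pi^{(j)}$ be the law of $P=p_\xi\lambda$ conditional on $|\bar\xi|\le1/2$. By Hoeffding's inequality, the excluded event has probability at most $2e^{-cN}$. Write
$$m_>=\int_{\kappa>t}f_\theta^{\otimes n}\,d(\Pi^{(j)}\otimes\pi),\qquad m_\le=\int_{\kappa\le t}f_\theta^{\otimes n}\,d(\Pi^{(j)}\otimes\pi).$$

For $\kappa>t$, a pair $(x,\mu)$ with joint density $K$ falls in different cells with probability at most $CB^{-1/2}$. Indeed, either $\rho(x,\mu)>2^{-k}B^{-1/2}$, which is controlled by (15), or $x$ is within that distance of a cell boundary. By uniform continuity of $f_0$, it follows that
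$$\|K_\kappa p_\xi-p_\xi\|\le C\epsilon B^{-1/2}+o(1).$$
On the other hand, $\|p_\xi-g\|\ge2\epsilon/5$ when $|\bar\xi|\le1/2$. We can therefore fix $B$, independently of $\epsilon$, so that for large $j$,
$$\|f_\theta-f_0\|>\epsilon/4\qquad(P\in\operatorname{supp}\Pi^{(j)},\ \kappa>t). \tag{17}$$

*Step 2: its posterior selects $\kappa>t$.* We have $(1+\epsilon\bar\xi)^{-n}\ge e^{-n\epsilon\bar\xi}$, and the right side has mean at least one. After tilting by it, the signs remain independent, with means at least $-Cn\epsilon/N$. Jensen's inequality within each cell gives, pointwise on $M^n$,
$$\mathbb E_\xi\,p_\xi^{\otimes n}\ge(1-C\epsilon^2n/N)^ng^{\otimes n}.$$
The excluded signs contribute at most $2\cdot3^ne^{-cN}g^{\otimes n}$, which is negligible because $n/N\to0$. Apply the kernel in each coordinate and use $H(t')\le n\gamma/4$ to get
$$m_>\ge\tfrac12e^{-(C\epsilon^2+1/4)n\gamma}\int(K_\kappa g)^{\otimes n}\,\pi(d\kappa\mid\kappa\ge t').$$
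Uniform convergence of $K_\kappa g$ to $f_0$, and Jensen's inequality, give respectively
$$m_>\ge e^{-o(n)}f_0^{\otimes n},\qquad\mathbb E_0(q^{\otimes n}/m_>)\le2e^{(C\epsilon^2+1/4)n\gamma}. \tag{18}$$

For $\kappa\le t$, put $z=K_\kappa(f_0/q)$ and $\bar z=\int zg\le e^{-\gamma}$. Then
$$\int f_0\frac{K_\kappa p_\xi}q=\bar z+\frac{\epsilon\int(z-\bar z)g\xi}{1+\epsilon\bar\xi}\le\exp\Big\{-\gamma+C\epsilon\Big|\int(z-\bar z)g\xi\Big|\Big\}.$$
The last integral is a sum of $N$ independent signs with coefficients $O(1/N)$. Raising to the power $n$ and averaging gives $\mathbb E_0(m_\le/q^{\otimes n})\le4e^{(C\epsilon^2-1)n\gamma}$. Fix $\epsilon$ small. By (18) and the Cauchy–Schwarz inequality,
$$\mathbb E_0\sqrt{m_\le/m_>}\to0. \tag{19}$$

*Step 3: a perturbation.* Call $P$ *detectable* if $P\ne F_0$ and $f_{(P,\kappa)}\ne f_0$ for all $\kappa\ge0$. For such a $P$, the set $\{F_{(P,\kappa)}:\kappa\ge0\}\cup\{P\}$ is weakly compact and omits $F_0$. It can therefore be tested against $F_0$ with exponentially small errors. Consequently $\int f_{(P,\kappa)}^{\otimes n}\,d\pi/f_0^{\otimes n}$ tends to zero exponentially fast, almost surely.

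Given any $P$, any $s\in(0,1)$ and distinct points $y_1,y_2,y_3$, some probability vector $u$ makes $(1-s)P+s\sum_iu_i\delta_{y_i}$ detectable. Indeed, this measure has an atom, and $\kappa=0$ gives the uniform density. For $\kappa>0$, the Gaussian matrix $(K(y_i;y_l,\kappa))$ is invertible. Equality of the mixture with $f_0$ at the three points thus determines $u$ as a smooth function of $\kappa$, and a smooth curve cannot fill a triangle.

Perturb the finitely many support points of $\Pi^{(j)}$ in this way. This multiplies $m_>$ by at least $(1-s)^n$ and $m_\le$ by at most $(1+C_ts)^n$. For sufficiently small $s=s_j$, we retain (19), the first bound in (18), and (17) with $\epsilon/5$ in place of $\epsilon/4$.

*Step 4: a single prior.* Take a weakly dense sequence $P_1,P_2,\dots$ of detectable measures. We construct
$$\Pi_1\propto\sum_i\varpi_i\big(\Pi^{(j_i)}+\delta_{P_i}\big)$$
recursively, starting from $\varpi_1=1$. Suppose that $\varpi_1,\dots,\varpi_i$ and $j_1,\dots,j_{i-1}$ have been chosen. The earlier terms and $\delta_{P_i}$ involve only finitely many detectable measures.

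By Step 3, (18) and (19), we can choose $j_i$, with $n_{j_i}$ larger than all previous sample sizes, so that the following holds with probability at least $1-2^{-i}$. At sample size $n_{j_i}$, the contribution of those terms to the marginal likelihood, plus $\varpi_im_\le$, is at most $2^{-i}\varpi_im_>$.

Next choose $\varpi_{i+1}\le\varpi_i/2$. All later terms have total mass at most $4\varpi_{i+1}$. If $\varpi_{i+1}$ is small enough, Markov's inequality and (18) show that they too contribute at most $2^{-i}\varpi_im_>$, with probability at least $1-2^{-i}$. The prior $\Pi_1$ has full support, and the Borel–Cantelli lemma with (17) proves failure. □

*Proof of Theorem 2(c)* Write
$$\mathcal E_\kappa(u,v)=\int u(v-K_\kappa v)=\tfrac12\iint K(x;y,\kappa)\{u(x)-u(y)\}\{v(x)-v(y)\}.$$
The function $\mathcal E_\kappa(f_0,f_0)$ is positive and continuous in $\kappa\ge0$. Rademacher's theorem and Fatou's lemma give $\liminf\kappa\,\mathcal E_\kappa(f_0,f_0)\ge\frac12\int|\nabla f_0|^2>0$. Hence $\mathcal E_\kappa(f_0,f_0)\ge c/(1+\kappa)$.

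Fix $\eta\in(0,1/2)$ and take $q=g=(1-\eta)f_0+\eta$. The ratio $f_0/g$ is a function of $f_0$ with derivative $\eta/g^2\ge c\eta$. For $t\ge1$, the first factor in (16) therefore satisfies
$$1-\mathcal E_\kappa(f_0/g,g)\le1-c\eta/t.$$
By (15) and the Lipschitz property, the second factor satisfies
$$1+\mathcal E_{\kappa'}(f_0/g,g)+\int\frac{f_0(g-K_{\kappa'}g)^2}{g\,K_{\kappa'}g}\le1+C/t'.$$
So (16) holds with $\gamma=c\eta/(2t)$ and $t'=Dt/\eta$, for a large constant $D$. Then $\gamma^2t^{d/2}=c_\eta(t')^{d/2-2}$. By hypothesis, this exceeds $H(t')$ for arbitrarily large $t'$. Let $\eta=\eta_j\to0$ and apply Lemma 6. □

*Proof of Theorem 2(a) and (b)* In each cell of $\mathcal Q_k$, place two disjoint tent functions of opposite sign and radius of order $2^{-k}$. After adjusting their heights, we obtain a function $\phi_k$ with mean zero on each cell and
$$|\phi_k|\le1,\qquad\operatorname{Lip}(\phi_k)\le C2^k,\qquad\int\phi_k^2\ge4c_1>0.$$
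By A2 and symmetry, $\|K_\kappa\phi_k\|_\infty\le C2^{-k}\sqrt{1+\kappa}$. For Lipschitz $u$, we have $\nabla K_\kappa u(x)=\int\nabla_xK(x;\mu,\kappa)\{u(\mu)-u(x)\}\lambda(d\mu)$, so $\operatorname{Lip}(K_\kappa u)\le C\operatorname{Lip}(u)$ by (15). This and (15) give
$$\Big|\int\phi_k(u-K_\kappa u)\Big|\le C2^{-k}\operatorname{Lip}(u),\qquad\|K_\kappa u-u\|_\infty\le\frac{C\operatorname{Lip}(u)}{\sqrt{1+\kappa}}. \tag{20}$$

Fix a large $D$ and take $t_j'\to\infty$ along a sequence attaining the lower limit. Let $k_j$ be the largest level with $D4^{k_j}\le t_j'$, and put $t_j=4^{k_j}/D$.

In case (a), put $\omega_j=4^{-j^2}$ and choose $t_j'$ with $H(t_j')\le\omega_j^4(t_j')^{d/2}$. In case (b), put $\omega_j=2^{-\beta k_j}$. In both cases $H(t_j')=O(\omega_j^4t_j^{d/2})$. If $t_j'$ grows fast enough, then also
$$\sum_j\omega_j\le\tfrac12,\qquad\sum_{i>j}\omega_i=o(\omega_j),\qquad\sum_{i<j}\omega_i2^{k_i}=o(\omega_j2^{k_j}).$$

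Define the positive continuous density $f_0=1+\sum_j\omega_j\phi_{k_j}$. In case (b) it is $\beta$-Hölder, since $\sum_k2^{-\beta k}\min(1,2^kr)\le Cr^\beta$.

Split the series into the terms before, at and after $j$, and use (20) and the bound on $K_\kappa\phi_k$. For large $j$, $\kappa\le t_j$ and $\kappa'\ge t_j'$, we obtain
$$\int\phi_{k_j}(f_0-K_\kappa f_0)\ge3c_1\omega_j,\qquad\|K_{\kappa'}f_0-f_0\|_\infty\le CD^{-1/2}\omega_j.$$
In particular $f_0$ is not uniform.

Take $g_j=f_0$ and $q_j=f_0(1-c_1\omega_j\phi_{k_j})$. Using $\int f_0^2/K_{\kappa'}f_0=1+\int(f_0-K_{\kappa'}f_0)^2/K_{\kappa'}f_0$, we bound the two factors in (16) by
$$1+c_1\omega_j\int\phi_{k_j}K_\kappa f_0+2c_1^2\omega_j^2\qquad\text{and}\qquad1-c_1\omega_j\int\phi_{k_j}f_0+CD^{-1/2}\omega_j^2.$$
For large $D$, their product is at most $\exp(-c_1^2\omega_j^2/2)$. Lemma 6 applies with $\gamma_j=c_1^2\omega_j^2/2$. □
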